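# Complete Causal Discovery from Randomly Ordered Streaming Features in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a partial ancestral graph (PAG) takes exponentially many conditional independence tests in the worst case, and the known remedies restrict the graph. We show that no restriction is needed when features arrive in random order and the output may lag slightly behind the stream. After $N$ features have arrived, our algorithm FCI-Lag returns, with high probability, the maximally informative PAG of the first $(1-\varepsilon)N$ features in time $N^{O(\varepsilon^{-2}\log N)}$. It returns the PAG of the first $N^{1-\gamma}$ features in polynomial time $N^{O(1/\gamma)}$. These bounds hold under an independence oracle for every causal graph, however dense or confounded. Both exponents are optimal up to constant factors. The cost becomes subexponential at a lag of about $\sqrt N$ features, and no lag helps in adversarial order. In static terms, leaving a random one percent of the variables out of the output reduces complete causal discovery from exponential to quasi-polynomial time.

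**Keywords:** causal discovery, streaming features, latent confounding, query complexity, random order, fast causal inference (FCI)

## 1 Introduction

Scientists often need to know which measured quantities influence which others, using observational data alone. Constraint-based causal discovery addresses this by testing conditional independence (CI). When hidden common causes are possible, what CI relations reveal is summarized by a partial ancestral graph (PAG). The fast causal inference (FCI) algorithm recovers it (Spirtes et al. 1995; Zhang 2008).

With streaming features (SF), the variables become available over time. De Miguel et al. (2026) introduced FCI-SF, which maintains the correct PAG throughout such a stream. It rests on their *independence preservation property*: a pair that can be separated at one stage can be separated at all later stages. Its worst-case cost remains exponential. The known polynomial bounds for PAG learning restrict the graph, usually its degree. Such restrictions suit SF poorly, because features that have not yet arrived act as latent variables and can make the intermediate graphs dense.

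We ask whether the stream itself can remove the exponential cost. It can, if the order is random and a short lag is allowed. The reason is that a separation which is hard to find is also fragile: it almost certainly needs some feature that arrived only recently. This does not follow from any bound on the size of separating sets, which can be nearly linear even for separations that are not fragile.

The paper makes three contributions:

- We introduce the *hull* of a feature set, which turns separations already found into large certified sets of ancestors.
- We give the FCI-Lag algorithm and prove that, with high probability, it reproduces the outputs of FCI-SF after a lag, for every graph. A lag of a constant fraction gives quasi-polynomial time, and a lag of a polynomial factor gives polynomial time.
- We prove lower bounds for all CI-based algorithms that match both exponents and locate the onset of subexponential cost.

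Section 2 discusses earlier work, Section 3 fixes notation, and Section 4 explains why the traditional search does not benefit from random order. Section 5 presents the method, Section 6 states the lower bounds, and Section 7 concludes. The main proofs are in Appendices A and B.

## 2 Related Work

### 2.1 Traditional Constraint-Based Causal Discovery

FCI+ learns a PAG of maximum degree $k$ on $N$ variables with $O(N^{2(k+2)})$ tests (Claassen et al. 2013). The cost of L-MARVEL is exponential in the size of the largest district together with its parents (Akbari et al. 2021). Without latent variables, GAS uses $N^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph (Franquesa Monés et al. 2026). Exponential dependence on the last two parameters is necessary (Akbari et al. 2021; Zhang et al. 2024; Franquesa Monés et al. 2026).

Other methods save tests by giving up completeness (Spirtes 2001; Colombo et al. 2012) or by learning a coarser graph (Shiragur et al. 2024).

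### 2.2 Causal Discovery with SF

The first SF methods were local (Yu et al. 2010). FCI-SF is the first with a consistency proof. We know of no earlier subexponential guarantee for complete recovery on unrestricted graphs, in any arrival order and with any lag. Table 1 compares the guarantees.

**Table 1:** Worst-case numbers of CI tests after $N$ features have arrived.

| Algorithm | Latent variables | Assumption | Features in output | Tests |
|---|---|---|---|---|
| FCI, FCI-SF | Yes | None | All | $2^{\Theta(N)}$ |
| FCI+ | Yes | Degree $\le k$ | All | $O(N^{2(k+2)})$ |
| L-MARVEL | Yes | Districts with parents of size $\le d$ | All | $O(N^2+Nd^22^d)$ |
| GAS | No | Undirected cliques of size $\le s$ | All | $N^{O(s)}$ |
| FCI-Lag | Yes | Random order | First $(1-\varepsilon)N$ | $N^{O(\varepsilon^{-2}\log N)}$ |

### 2.3 Borrowed Ideas

Minimal separating sets consist of ancestors (Tian et al. 1998). The closure in Section 5.1 is the *hierarchy* of Claassen et al. (2013). Our hull is the corresponding greatest fixed point, and its soundness uses acyclicity as in the logic of Claassen and Heskes (2011).

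The analysis uses the vertex-sampling theorem of Censor-Hillel et al. (2017). Our lower bounds embed an extremal example for vertex sampling, two cliques joined by a matching, in a causal graph. The principle that random restrictions simplify hard objects is familiar from circuit complexity (Håstad 1986).

## 3 Formal Framework

Let $\mathcal G$ be a maximal ancestral graph (MAG) on $V$, with directed and bidirected edges. It has no directed cycle, no bidirected edge joins a vertex to one of its ancestors, and every nonadjacent pair is m-separated by some set. We assume the Markov and faithfulness conditions and a perfect CI oracle, so each test reports whether an m-separation holds. Logarithms are natural unless indicated.

### 3.1 Graphical Separation

The set $An(C)$ of ancestors of $C$ includes $C$. A set $A$ is *ancestral* if $An(A)=A$. A *district* $\Delta$ of $A$ is a connected component of $A$ under bidirected edges, and its *family* is $\Delta\cup Pa(\Delta)$.

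The *augmented graph* $H_A$ joins two vertices of $A$ when some family contains both. Equivalently, they are joined within $A$ by a path whose inner vertices are all colliders. If $A'\subseteq A$ are ancestral, each district of $A'$ lies in a district of $A$, so $H_{A'}$ is a subgraph of $H_A$. We use the following criterion (Richardson and Spirtes 2002, Theorem 3.18).

**(F1)** $\mathbf X\perp\mathbf Y\mid Z$ if and only if every path from $\mathbf X$ to $\mathbf Y$ in $H_{An(\mathbf X\cup\mathbf Y\cup Z)}$ meets $Z$.

**Definition 1** (Linked pair). A path is *$T$-open* if none of its inner vertices lies in $T$. Distinct features $X,Y$ are *$T$-linked* if $H_{An(X,Y)}$ contains a $T$-open path between them.

Criterion (F1) has two consequences.

**(L1)** For $Z\subseteq An(X,Y)\setminus\{X,Y\}$, we have $X\perp Y\mid Z$ if and only if $X,Y$ are not $Z$-linked.

**(L2)** $X,Y$ are $T$-linked if and only if no subset of $T\setminus\{X,Y\}$ separates them.

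The first is immediate. For the second, any separating set blocks all paths in the subgraph $H_{An(X,Y)}$. Conversely, if the pair is not $T$-linked, apply (L1) to $(T\cap An(X,Y))\setminus\{X,Y\}$.

A $T$-linked pair is $T'$-linked for every $T'\subseteq T$. This is the independence preservation property.

### 3.2 Latent Projection

We need two more published facts.

**(F2)** For $B\subseteq V$, the latent projection $L(\mathcal G,B)$ is a MAG on $B$ with the same m-separations among subsets of $B$. Two vertices are adjacent in it exactly when no subset of $B$ separates them. An edge between $X$ and $Y$ has an arrowhead at $X$ exactly when $X\notin An(Y)$ in $\mathcal G$ (Richardson and Spirtes 2002, Section 4.2).

**(F3)** Given the skeleton of a MAG and a separating set for each nonadjacent pair, the FCI orientation rules produce its maximally informative PAG in polynomial time (Zhang 2008).

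### 3.3 Streams in Random Order

**Definition 2** (Random order). A *stream* is a finite or infinite sequence of random MAGs $\mathcal G_N$ on $\{1,\dots,N\}$, with $\mathcal G_n=L(\mathcal G_N,\{1,\dots,n\})$ for $n\le N$. It is in *random order* if the law of each $\mathcal G_N$ is invariant under relabeling.

Shuffling the measurable features of any fixed finite causal system gives such a stream.

Relabel $\mathcal G_N$ by an independent uniform permutation. The resulting graph is independent of the permutation, so the first $n$ features form a uniformly random subset, independent of the graph. It therefore suffices to study a fixed MAG $\mathcal G$ on $N$ features and a uniformly random $n$-subset $\mathbf O\subseteq V$. Tests may use all of $V$, and the target is the PAG of $L(\mathcal G,\mathbf O)$.

We call $N-n$ the *lag*, and put

$$p=\frac nN,\qquad \kappa(p)=-\log\bigl(1-(1-p)^2\bigr).$$

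Note that $\max\{(1-p)^2,\ \log\frac1{2p}\}\le\kappa(p)\le\log\frac1p$.

## 4 The Traditional FCI Search

FCI and FCI-SF enumerate subsets of a candidate set until one separates the pair under study. On a complete graph they try every subset, whatever the arrival order. One might hope that random order allows the search to stop at small sets. It does not.

**Example 1.** Join $X$ to $Y$ by $m\ge2$ parallel chains

$$X\to Z_{i,1}\to\dots\to Z_{i,h}\to Y,\qquad h=\lceil2\log_2m\rceil .$$

A random half $\mathbf O$ of the features meets every chain with probability at least $1-1/m$. It contains $X$ and $Y$ with probability about $1/4$. When both events occur, $X$ and $Y$ are nonadjacent in $L(\mathcal G,\mathbf O)$. Yet each of their separating sets has at least $m=\Theta(N/\log N)$ elements.

Conditioning on everything fails too, as soon as we add features $W$ with $X\leftrightarrow W\leftrightarrow Y$. We need a way to assemble large conditioning sets that consist of ancestors.

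## 5 The Proposed Method

### 5.1 Certifying Ancestors from Known Separations

The algorithm keeps a table with a separating set $\mathrm{Sep}[X,Y]\subseteq An(X,Y)\setminus\{X,Y\}$ for some pairs. Those pairs are *resolved*. All others, including the true edges, are *unresolved*.

**Definition 3** (Closure and hull). A set $B$ is *closed* if it contains $\mathrm{Sep}[u,v]$ for every resolved pair $u,v\in B$. The *closure* $\mathrm{cl}(J)$ is the smallest closed set containing $J$.

A set $K\supseteq J$ is *$J$-supported* if each element of $K\setminus J$ lies in $\mathrm{Sep}[u,v]$ for some resolved pair $u,v\in K$. The *hull* $\mathrm{Hull}(J)$ is the largest $J$-supported set.

The hull exists because a union of $J$-supported sets is $J$-supported. To compute it, start from $V$ and repeatedly delete a vertex outside $J$ that lies in no stored set of two remaining vertices. No member of the hull is ever deleted, and the final set is $J$-supported.

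Members of a hull may support one another in a circle. Acyclicity makes this harmless.

**Proposition 1** (Hull property). *We have $\mathrm{cl}(J)\subseteq\mathrm{Hull}(J)\subseteq An(J)$. If $J\subseteq J'$, then $\mathrm{Hull}(J)\subseteq\mathrm{Hull}(J')$.*

*Proof.* The closure is built by repeatedly adding stored sets, so it is $J$-supported. The set $\mathrm{Hull}(J)\cup J'$ is $J'$-supported, which gives the last claim.

Suppose that $\mathrm{Hull}(J)\setminus An(J)$ is nonempty, and let $z$ be its last vertex in a topological order. Then $z\in\mathrm{Sep}[u,v]$ for some $u,v$ in the hull, so $z$ is a proper ancestor of one of them, say $u$. By the choice of $z$, we have $u\in An(J)$. Hence $z\in An(J)$, a contradiction. □

### 5.2 The FCI-Lag Algorithm

FCI-Lag has three phases and one integer parameter $t\ge1$.

- **Phase 1:** Build the table on all of $V$ with Algorithm 1. Enumerate the features in an order independent of their arrival order, for example after a fresh shuffle.
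- **Phase 2:** Find the skeleton on $\mathbf O$ with Algorithm 2, using one test per pair.
- **Phase 3:** Orient the skeleton by (F3).

**Algorithm 1** Saturating the table

```
Require: features V, parameter t
Sep ← empty table
repeat
    for each unresolved pair {X,Y} and each J ⊆ V \ {X,Y} with |J| ≤ t do
        Z ← Hull(J ∪ {X,Y}) \ {X,Y}
        if X ⊥ Y | Z then
            while some z ∈ Z has X ⊥ Y | Z \ {z} do delete z from Z
            Sep[X,Y] ← Z, and move on to the next pair
until a full sweep resolves no pair
return Sep
```

**Algorithm 2** Skeleton on the early features

```
Require: early features O, table Sep
start from the complete graph on O
for each pair {X,Y} ⊆ O do
    Z ← (O ∩ cl({X,Y})) \ {X,Y}
    if X ⊥ Y | Z then delete the edge and record Z for Phase 3
return the graph and the recorded sets
```

Every stored set does lie in $An(X,Y)$. Otherwise, take the topologically last $z\in Z\setminus An(X,Y)$. It is not an ancestor of $X$, $Y$ or $Z\setminus\{z\}$. By (F1), the while loop could have deleted it.

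There are at most $\binom N2+1$ sweeps, and each while loop uses at most $N^2$ tests. The number of tests is therefore at most

$$2N^4\sum_{j\le t}\binom Nj, \tag{1}$$

and the running time exceeds this by a polynomial factor at most.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be any MAG on $N$ features, let $2\le n<N$ and $0<\delta<1$, and set*

$$t=\left\lceil\frac{C\log(N/\delta)}{\kappa(n/N)}\right\rceil .$$

*If $\mathbf O$ is a uniformly random $n$-subset, then with probability at least $1-\delta$, FCI-Lag returns the maximally informative PAG of $L(\mathcal G,\mathbf O)$. On the same event, Phases 2 and 3 are correct for every subset of $\mathbf O$.*

The proof is in Appendix A. The last sentence shows how little randomness is needed. Once a random $\varepsilon$-fraction of the features has been postponed, an adversary may order the rest.

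**Corollary 3.** *Consider any stream in random order, and fix $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $N$, FCI-Lag returns at stage $N$ the PAG that FCI-SF returns at stage $\lfloor(1-\varepsilon)N\rfloor$. Stage $N$ takes time $N^{O(\varepsilon^{-2}\log(N/\delta))}$. For fixed $\gamma\in(0,1)$, the same holds with target stage $\lfloor N^{1-\gamma}\rfloor$ and, for large $N$, time $N^{O(1/\gamma)}$.*

*Proof.* Targets with fewer than two features are trivial. At the other stages, apply Theorem 2 with failure probability $\delta/N^2$ and take a union bound. The costs follow from (1) and the bounds on $\kappa$. □

Only finitely many CI statements exist at a fixed stage. With a consistent CI test, the failure probability at that stage is therefore at most $\delta+o(1)$ as the sample size grows.

### 5.3 Example of the Execution of FCI-Lag

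Run Example 1, including the features $W$, with $t=2$. Write $Z_{i,0}=X$ and $Z_{i,h+1}=Y$.

Any two nonconsecutive vertices of a chain, other than the pair $X,Y$, are separated by a vertex between them, together with $X$ when needed. The first sweep resolves all these pairs. In particular, $Z_{i,j}\in\mathrm{Sep}[Z_{i,j-1},Z_{i,j+1}]$.

Every chain vertex is now supported by its two neighbors, so $\mathrm{Hull}(\{X,Y\})$ contains all the chains. By Proposition 1 it contains no $W$. One test with $J=\emptyset$ then resolves the pair $X,Y$. Until that pair is resolved, its closure is only $\{X,Y\}$, which is why the hull is needed.

Afterwards the closure contains all the chains. Phase 2 deletes the edge between $X$ and $Y$ exactly when $\mathbf O$ meets each of them.

## 6 Optimality

**Theorem 4.** *Consider a randomized algorithm that makes at most $Q$ tests of the form $\mathbf X\perp\mathbf Y\mid Z$, on arbitrary disjoint subsets of the $N$ features. Suppose that for every MAG it returns the skeleton of the projection onto the first $n$ features with probability at least $2/3$. For all large $N$:*

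*(a) If the order is random and $N^{-1/20}\le p\le1-N^{-1/20}$, then $Q\ge N^{\log N/(16\kappa(p))}$.*

*(b) If the order is random and $N-n\le\sqrt N/4$, then $Q\ge2^{N/2-O(\log N)}$.*

*(c) If the algorithm must succeed in every order, then $Q\ge2^{n/2-O(\log n)}$, whatever the lag.*

The proof is in Appendix B. Throughout the range in (a), Theorems 2 and 4 show that the optimal number of tests is

$$N^{\Theta(\log N/\kappa(p))}.$$

Table 2 lists the main cases. Its second row follows from (1), because $t=o(N)$ there.

**Table 2:** Optimal number of tests in random order, over all MAGs.

| Lag | Tests |
|---|---|
| $N-n\le\sqrt N/4$ | $2^{\Theta(N)}$ |
| $(N-n)/\sqrt{N\log N}\to\infty$ | $2^{o(N)}$ |
| $n=(1-\varepsilon)N$, fixed $\varepsilon\le1/2$ | $N^{\Theta(\varepsilon^{-2}\log N)}$ |
| $n=N^{1-\gamma}$, fixed $\gamma\le1/20$ | $N^{\Theta(1/\gamma)}$ |

## 7 Conclusion

Random arrival order and a short lag can replace sparsity in constraint-based causal discovery. For every causal system with latent confounders, the sequence of PAGs that FCI-SF computes can be obtained in quasi-polynomial time, and in polynomial time with a longer lag. The exponents cannot be improved beyond constant factors.

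The results count oracle tests and do not bound the sample size. Example 1 shows that separating sets may have to be large. Two questions remain open. One is the extension to selection bias. The other is whether the lag can be removed when the observed features are a random sample of a much larger system.

## Appendix A Correctness of the FCI-Lag Algorithm

Fix the table returned by Algorithm 1. It does not depend on $\mathbf O$, and it has two properties.

**(S1)** If $B$ is closed, every $B$-linked pair in $B$ is unresolved.

**(S2)** If $\{X,Y\}$ is unresolved, $J\subseteq An(X,Y)\setminus\{X,Y\}$ and $|J|\le t$, then $X,Y$ are $\mathrm{Hull}(J\cup\{X,Y\})$-linked.

Property (S1) follows from (L2). For (S2), the corresponding test failed in the last sweep, and Proposition 1 allows us to apply (L1).

Our goal is to show that, with high probability, every unresolved pair is $\mathbf O$-linked. We first show how to pass from linked pairs to open paths.

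**Proposition 5.** *Let $B,T\subseteq V$, and suppose that every $B$-linked pair in $B$ is $T$-linked. If $u,v\in B$ are joined by a $B$-open path in $H_{An(B)}$, then they are joined by a $T$-open path in $H_{An(B)}$.*

*Proof.* By (F1), $u$ and $v$ are m-connected given $B\setminus\{u,v\}$. By (F2), the same holds in $L(\mathcal G,B)$. Applying (F1) to that MAG gives a path $u=c_0,c_1,\dots,c_r=v$ in it whose inner vertices are colliders.

Consecutive vertices are $B$-linked, hence $T$-linked. So there is a $T$-open path $\pi_i$ from $c_{i-1}$ to $c_i$ in $H_{A_i}$, where $A_i=An(c_{i-1},c_i)$. Write $\pi_i$ as an alternating sequence of features and districts of $A_i$, where the family of each district contains the two features beside it.

Let $0<i<r$. By (F2), $c_i$ is not an ancestor of $c_{i-1}$ or $c_{i+1}$, so it has no child in $A_i$ or $A_{i+1}$. In either set, the only family containing $c_i$ is therefore that of its own district. Thus the last district of $\pi_i$ and the first district of $\pi_{i+1}$ both contain $c_i$.

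Replace each district by the district of $An(B)$ containing it, and concatenate the sequences. Each junction $c_i$ now stands between two copies of one district. Delete it together with one copy. The remaining inner features are inner vertices of the paths $\pi_i$, so they avoid $T$. The resulting walk contains the required path. □

We treat unresolved pairs in two cases, according to whether one member is an ancestor of the other.

**Proposition 6.** *Let $X,Y$ be unresolved and nonadjacent in $\mathcal G$. There are a closed set $B$ with $\{X,Y\}\subseteq B\subseteq An(X,Y)$ and a set $R\subseteq B\setminus\{X,Y\}$ with $|R|>t$ such that:*

*(i) $X,Y$ are not $B$-linked;*

*(ii) each $r\in R$ is joined to both $X$ and $Y$ by $B$-open paths in $H_{An(B)}$.*

*Proof.* The set $An(X,Y)$ is closed. Since $\mathcal G$ is maximal, $X,Y$ are not $An(X,Y)$-linked. Choose an inclusion-minimal closed set $B$ between $\{X,Y\}$ and $An(X,Y)$ that satisfies (i). Then $An(B)=An(X,Y)$.

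Let $R$ consist of the elements of $B\setminus\{X,Y\}$ that lie in no stored set of a pair in $B$. Then $B$ is $(R\cup\{X,Y\})$-supported, so $B\subseteq\mathrm{Hull}(R\cup\{X,Y\})$. By (i) and (S2), $|R|>t$.

For $r\in R$, the set $B\setminus\{r\}$ is closed. By minimality, some $(B\setminus\{r\})$-open path joins $X$ and $Y$. By (i) it passes through $r$. Splitting it there gives (ii). □

We use Proposition 6 when neither member is an ancestor of the other. The pairs $\{a,Y\}$ with $a\in An(Y)$ all have the same ancestors, so they must be treated together.

**Proposition 7.** *Fix $Y$, put $H=H_{An(Y)}$, and let $U$ be the set of $a\in An(Y)\setminus\{Y\}$ for which $\{a,Y\}$ is unresolved. There is a graph $H_Y^*$ on $U\cup\{Y\}$ such that:*

*(i) each of its edges is an edge of $H$, or has its ends in a closed set $B\subseteq An(Y)\setminus\{Y\}$ and joined by a $B$-open path in $H_{An(B)}$;*

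*(ii) each $a\in U$ is adjacent to $Y$ in $H_Y^*$, or is joined to $Y$ in it by more than $t$ internally disjoint paths.*

*Proof.* Call the components of $H-(U\cup\{Y\})$ *pockets*. Let $\partial D$ be the set of neighbors of a pocket $D$ outside $D$. A vertex resolved with $Y$ is not adjacent to $Y$ in $H$, so $\partial D\subseteq U$.

*Step 1: $\partial D\subseteq\mathrm{cl}(\{b,Y\})$ for every $b\in D$.* Put $B=\mathrm{cl}(\{b,Y\})\subseteq An(Y)$. Let $P$ be the set of vertices of $B\setminus\{Y\}$ that are $B$-linked to $Y$. By (S1), $P\subseteq U$. Every path from $b$ to $Y$ in $H$ meets $P$, at its last vertex in $B\setminus\{Y\}$.

Let $w\in\partial D$. Since $P\subseteq\mathrm{Hull}(\{b,w,Y\})$, property (S2) with $J=\{b\}$ gives a $P$-open path from $w$ to $Y$. Prefix it with a path from $b$ to $w$ through $D$. The resulting walk can meet $P$ only at $w$. Hence $w\in P\subseteq B$.

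Call $D$ *anchored* if $\mathrm{cl}(\partial D)$ meets $D$, and *transparent* otherwise.

*Step 2: if $D$ is anchored, then $\partial D\subseteq\mathrm{Hull}(\{Y\})$.* Take $b\in D\cap\mathrm{cl}(\partial D)$ and put $B=\mathrm{cl}(\{b,Y\})$. By Step 1, $B\supseteq\mathrm{cl}(\partial D)$. Since $b\notin\partial D$, it lies in the stored set of a pair in $\mathrm{cl}(\partial D)\subseteq B$. Every other element of $B\setminus\{Y\}$ lies in the stored set of a pair in $B$ by construction. So $B$ is $\{Y\}$-supported, and $\partial D\subseteq B\subseteq\mathrm{Hull}(\{Y\})$.

*Step 3: the graph.* Form $H_Y^*$ from $H[U\cup\{Y\}]$ by making $\partial D$ a clique for each transparent pocket $D$.

To check (i), let $D$ be transparent and put $B=\mathrm{cl}(\partial D)\subseteq An(\partial D)\subseteq An(Y)\setminus\{Y\}$. Any two vertices of $\partial D$ are joined by a path through $D$, and this path is $B$-open.

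It remains to see that the path lies in $H_{An(B)}$. Each vertex of $D$ has a directed path to $Y$, which leaves $D$ through $\partial D$. Hence $D\subseteq An(B)$. A family of $An(Y)$ that meets $D$ is a clique of $H$, so it lies in $D\cup\partial D\subseteq An(B)$. It is therefore also a family of $An(B)$. Thus every edge of $H$ with an end in $D$ belongs to $H_{An(B)}$.

*Step 4: disjoint paths.* Let $a\in U$ be nonadjacent to $Y$ in $H$, and put $F=\mathrm{Hull}(\{Y\})\setminus\{a,Y\}$. For every $J$ we have $F\cup J\subseteq\mathrm{Hull}(J\cup\{a,Y\})$. By (S2), no set of at most $t$ vertices separates $a$ from $Y$ in $H-F$. Menger's theorem gives $t+1$ internally disjoint paths from $a$ to $Y$ in $H-F$.

Suppose that one of them visits a pocket $D$. It leaves at a vertex of $\partial D$ that is an inner vertex of the path, and so lies outside $\mathrm{Hull}(\{Y\})$. By Step 2, $D$ is transparent, and the visit can be replaced by one edge of $H_Y^*$. The shortened paths remain internally disjoint, and each keeps its last inner vertex. This proves (ii). □

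Long disjoint paths could each be blocked by $\mathbf O$. What saves the argument is that (ii) holds at every vertex. We use the following consequence of the main theorem of Censor-Hillel et al. (2017).

**(F4)** There is an absolute constant $\beta\ge2$ with the following property. Keep each vertex of a $k$-connected graph on $\nu$ vertices independently with probability $q$. If $kq^2\ge\beta\log\nu$, the kept vertices induce a connected graph with probability at least $1-1/\nu$.

**Proposition 8.** *Let a graph have at most $N$ vertices, $N\ge2$, and a root $Y$. Suppose that each other vertex is adjacent to $Y$ or has $t$ internally disjoint paths to $Y$. Put each vertex in $T$ independently with probability $p\in[1/N,1)$. If $0<\eta<1$ and $t\kappa(p)\ge25\beta\log(N/\eta)$, then with probability at least $1-\eta$ every vertex has a $T$-open path to $Y$.*

*Proof.* We may assume $t<N$, since otherwise all other vertices are adjacent to $Y$. Put

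$$h=\max\{1,\lfloor\log_2(1/p)\rfloor\}\le N,\qquad q=1-p^{1/h}.$$

We claim that $\kappa(p)\le5hq^2$. If $p>1/4$, then $h=1$, $q<3/4$ and $\kappa(p)\le q^2/(1-q^2)\le5q^2$. Otherwise $h\ge2$, $q\ge1/2$ and $\kappa(p)\le(h+1)\log2\le5h/4$.

Replace each vertex other than $Y$ by $h$ copies. Replace $Y$ by a clique, sized so that the total number of vertices is $\nu=\lceil4N^2/\eta\rceil$. This clique has more than $th$ vertices. Join all copies of adjacent vertices.

The new graph is $th$-connected. Indeed, deleting fewer than $th$ vertices leaves part of the root clique, and removes all copies of at most $t-1$ other vertices. So every remaining copy still reaches the clique.

Keep each copy with probability $q$. Put a vertex other than $Y$ in $T$ when none of its copies is kept. This happens independently with probability $(1-q)^h=p$. We have

$$thq^2\ge5\beta\log(N/\eta)\ge\beta\log\nu,$$

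so (F4) applies. A given set of $th$ copies contains no kept copy with probability at most $e^{-qth}\le\nu^{-2}$.

Hence, except with probability $3/\nu\le\eta$, the kept copies are connected, every copy has a kept neighbor, and some copy of $Y$ is kept. Each copy then reaches the root clique through kept copies. Mapping this walk back to the original graph gives a $T$-open path. □

**Theorem 9.** *With $t$ and $\mathbf O$ as in Theorem 2, with probability at least $1-\delta$ every unresolved pair is $\mathbf O$-linked.*

*Proof.* First let each feature belong to $\mathbf O$ independently with probability $p=n/N$. Fix the objects from Propositions 6 and 7, which do not depend on $\mathbf O$. Consider two events:

1. Each set $R$ from Proposition 6 has an element outside $\mathbf O$.
2. For each $Y$, every vertex of $H_Y^*$ has an $\mathbf O$-open path to $Y$ in $H_Y^*$.

The first fails with probability at most $N^2p^t\le N^2e^{-t\kappa(p)}$. For the second, use Proposition 8 with $\eta=\delta/(4N)$ and a union bound over $Y$. If $C$ is large enough, each event fails with probability at most $\delta/4$.

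Assume both events. We show by induction on $|An(X,Y)|$ that each unresolved pair $X,Y$ is $\mathbf O$-linked. This is clear for pairs adjacent in $\mathcal G$.

Suppose that $X,Y$ are nonadjacent and neither is an ancestor of the other. Take $B$ and $R$ from Proposition 6. Every $B$-linked pair in $B$ is unresolved by (S1), and differs from $\{X,Y\}$. Its ancestors therefore omit $X$ or $Y$, because neither has a proper descendant in $An(X,Y)$. By induction it is $\mathbf O$-linked.

Choose $r\in R\setminus\mathbf O$. Proposition 5 gives $\mathbf O$-open paths from $r$ to $X$ and to $Y$ in $H_{An(X,Y)}$. Together they link the pair.

Now suppose that $X\in An(Y)$. Take an $\mathbf O$-open path from $X$ to $Y$ in $H_Y^*$. Each of its edges outside $H_{An(Y)}$ comes with a closed set $B\subseteq An(Y)\setminus\{Y\}$. The $B$-linked pairs in $B$ are unresolved, and their ancestors omit $Y$. By induction they are $\mathbf O$-linked. Proposition 5 then replaces the edge by an $\mathbf O$-open path in $H_{An(B)}\subseteq H_{An(Y)}$. So $X,Y$ are $\mathbf O$-linked, and the induction is complete.

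The conclusion thus fails with probability at most $\delta/2$ under independent sampling. Failure is preserved when $\mathbf O$ grows. A median of a binomial variable lies between the floor and the ceiling of its mean (Kaas and Buhrman 1980), so $|\mathbf O|\ge n$ with probability at least $1/2$. The failure probability for a uniform $n$-subset is therefore at most $\delta$. □

*Proof of Theorem 2.* Assume the event of Theorem 9. It is inherited by subsets of $\mathbf O$, so it suffices to treat $\mathbf O$ itself.

If Algorithm 2 deletes an edge, it has found a separating set inside $\mathbf O$. Suppose instead that it keeps the edge between $X$ and $Y$. Put $B=\mathrm{cl}(\{X,Y\})$, so that $An(B)=An(X,Y)$. By (L1), an $(\mathbf O\cap B)$-open path joins $X$ and $Y$ in $H_{An(B)}$.

Cut this path at its inner vertices in $B$, all of which lie outside $\mathbf O$. Each piece is $B$-open. By (S1) and Theorem 9, Proposition 5 applies and replaces each piece by an $\mathbf O$-open path. So $X,Y$ are $\mathbf O$-linked, and hence adjacent in $L(\mathcal G,\mathbf O)$.

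The skeleton and separating sets are thus correct, and (F3) completes the proof. □

## Appendix B Proof of the Lower Bounds

A *gadget* has vertices $X,c,Y$ and $m$ *wires* $\{u_i,a_i\}$. For a nonempty $T\subseteq\{1,\dots,m\}$, the graph $\mathcal M_T$ has these edges:

- $X\to c\to Y$;
- for $i\in T$: $u_i\to a_i\to X$ and $u_i\to Y$;
- for $i\notin T$: $a_i\to u_i$, $a_i\leftrightarrow X$, $a_i\leftrightarrow Y$ and $u_i\leftrightarrow Y$.

In the graph $\mathcal M_0$, all wires are of the second kind, and there is an extra edge $X\to Y$.

These graphs are ancestral. In each, $Y$ has no children and deleting it leaves a tree, so nonadjacent pairs without $Y$ can be separated. Each vertex nonadjacent to $Y$ is an ancestor of $Y$ and is separated from it by $Pa(Y)$. So all the graphs are MAGs.

**Proposition 10.** *A CI statement has the same truth value in $\mathcal M_T$ and $\mathcal M_0$, unless the wires met by its variables are exactly those in $T$.*

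*Proof.* Let $E$ be the set of variables in the statement. We may assume that both sides of the statement are nonempty.

If $Y\notin E$, all paths through $Y$ are blocked. The remaining tree has the same skeleton and colliders in both graphs. Its only collider vertex is $X$, whose descendants are also the same. So the truth values agree.

Let $Y\in E$. In $\mathcal M_0$, every other vertex has an edge into $Y$. Thus $H_{An(E)}$ is complete, and the statement is false.

In $\mathcal M_T$, suppose first that $E$ meets a wire $j\notin T$. Then $a_j\in An(E)$, so $X$ and $Y$ share a district. Its family is all of $An(E)$, and the statement is false.

Otherwise $An(E)=An(Y)$. The augmented graph consists of the two cliques

$$\{X\}\cup\{a_i:i\in T\}\quad\text{and}\quad\{c,Y\}\cup\{u_i:i\in T\},$$

joined by the edges $Xc$ and $a_iu_i$ for $i\in T$. If $E$ misses a wire of $T$, that wire connects the two cliques, and the statement is again false. □

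The two-clique description also shows the following. If $\mathbf O$ contains $X,c,Y$ and meets every wire of $T$, then $X,Y$ are nonadjacent in the projection of $\mathcal M_T$ onto $\mathbf O$. They are adjacent in that of $\mathcal M_0$.

*Proof of Theorem 4.* Take $g$ disjoint gadgets and pad with isolated features. Independently for each gadget $j$, choose a uniform $s$-subset $T_j$ of its wires. Use $\mathcal M_{T_j}$ or $\mathcal M_0$ according to a fair coin.

Fix $m'\ge s$. Call gadget $j$ *live* if $\mathbf O$ contains its vertices $X,c,Y$, meets every wire of $T_j$, and meets at least $m'$ of its wires.

Condition on $\mathbf O$, on the index $j$ of the first live gadget, on the choices for all other gadgets, and on the algorithm's randomness. Then $T_j$ is uniform over at least $\binom{m'}s$ sets, and the coin of gadget $j$ is still fair.

A statement holds in a disjoint union exactly when its restriction holds in each part. Consider the run in which gadget $j$ is $\mathcal M_0$. By Proposition 10, switching it to $\mathcal M_{T_j}$ changes some answer for at most $Q$ values of $T_j$. For all other values the two runs give the same output, and one of them is wrong. Hence

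$$Q\le\frac14\binom{m'}s\quad\Longrightarrow\quad\Pr(\text{error})\ge\frac38\Pr(\text{some gadget is live}). \tag{2}$$

*(a)* Write $\kappa=\kappa(p)$ and $\sigma=e^{-\kappa}=1-(1-p)^2$. Take

$$g=\lfloor\sqrt N\rfloor,\qquad m=\lfloor\sqrt N/3\rfloor,\qquad s=\Bigl\lfloor\frac{\log N}{4\kappa}\Bigr\rfloor,\qquad m'=\lfloor\sigma m\rfloor .$$

The range of $p$ gives $N^{-1/10}\le\kappa\le(\log N)/20$. For large $N$, therefore,

$$\frac{\log N}{5\kappa}\le s\le N^{1/10}\log N,\qquad m'\ge\tfrac14N^{9/20}.$$

Under independent sampling with probability $p$, each wire is met with probability $\sigma$. By the binomial median bound, each gadget is live, independently, with probability at least $p^3\sigma^s/2\ge N^{-2/5}/2$. So with probability $1-o(1)$ some gadget is live.

Having no live gadget is preserved when $\mathbf O$ shrinks. By the median bound again, its probability at most doubles for a uniform $n$-subset. Since $3/8>1/3$, implication (2) forces

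$$Q>\frac14\Bigl(\frac{m'}s\Bigr)^s\ge\frac14N^{s/3}\ge N^{\log N/(16\kappa)}$$

for large $N$.

*(b)* Take $g=1$, $m=m'=\lfloor(N-3)/2\rfloor$ and $s=\lfloor m/2\rfloor$. With $\ell=N-n$, the gadget fails to be live with probability at most

$$\frac{3\ell}N+m\Bigl(\frac\ell N\Bigr)^2\le\frac1{32}+o(1).$$

Since $\frac38\cdot\frac{31}{32}>\frac13$, implication (2) gives $Q>\frac14\binom ms=2^{N/2-O(\log N)}$.

*(c)* Place one gadget with $m=m'=\lfloor(n-3)/2\rfloor$ and $s=\lfloor m/2\rfloor$ among the first $n$ features. It is always live, and (2) gives the claim. □

## References

Akbari S, Mokhtarian E, Ghassami A, Kiyavash N (2021) Recursive causal structure learning in the presence of latent variables and selection bias. In: Advances in Neural Information Processing Systems, vol 34

Censor-Hillel K, Ghaffari M, Giakkoupis G, Haeupler B, Kuhn F (2017) Tight bounds on vertex connectivity under sampling. ACM Trans Algorithms 13(2)

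Claassen T, Heskes T (2011) A logical characterization of constraint-based causal discovery. In: Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence

Claassen T, Mooij JM, Heskes T (2013) Learning sparse causal models is not NP-hard. In: Proceedings of the 29th Conference on Uncertainty in Artificial Intelligence

Colombo D, Maathuis MH, Kalisch M, Richardson TS (2012) Learning high-dimensional directed acyclic graphs with latent and selection variables. Ann Stat 40(1):294–321

De Miguel JM, Bielza C, Larrañaga P (2026) Global constraint-based causal structure learning with streaming features. Research Square preprint. https://doi.org/10.21203/rs.3.rs-10437555/v1

Franquesa Monés M, Zhang J, Uhler C (2026) On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844

Håstad J (1986) Almost optimal lower bounds for small depth circuits. In: Proceedings of the 18th ACM Symposium on Theory of Computing, pp 6–20

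Kaas R, Buhrman JM (1980) Mean, median and mode in binomial distributions. Stat Neerl 34(1):13–18

Richardson T, Spirtes P (2002) Ancestral graph Markov models. Ann Stat 30(4):962–1030

Shiragur K, Zhang J, Uhler C (2024) Causal discovery with fewer conditional independence tests. In: Proceedings of the 41st International Conference on Machine Learning

Spirtes P (2001) An anytime algorithm for causal inference. In: Proceedings of the 8th International Workshop on Artificial Intelligence and Statistics, pp 278–285

Spirtes P, Meek C, Richardson T (1995) Causal inference in the presence of latent variables and selection bias. In: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, pp 499–506

Tian J, Paz A, Pearl J (1998) Finding minimal d-separators. Tech. Rep. R-254, University of California, Los Angeles

Yu K, Wu X, Wang H, Ding W (2010) Causal discovery from streaming features. In: IEEE International Conference on Data Mining, pp 1163–1168

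Zhang J (2008) On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. Artif Intell 172(16–17):1873–1896

Zhang J, Shiragur K, Uhler C (2024) Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759
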